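\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[mathscr]{eucal}
\usepackage{amsmath, amssymb, amsthm, bm, mathtools}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tensor}[1]{\bm{\mathscr{#1}}}
\newcommand{\frob}{\textnormal{F}}
\newcommand{\HOSVD}{\textnormal{HOSVD}}
\newcommand{\R}{\mathbb{R}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof That the Approximation Guarantee of\\ Higher-Order Singular Value Decomposition Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

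\begin{document}
\maketitle

\begin{abstract}
Fahrbach and Ghadiri showed that the squared error of the higher-order singular value decomposition (HOSVD) of an order-$N$ tensor can be $N/(1+\varepsilon)$ times the optimum, for every $\varepsilon>0$.
We give a simpler proof, which attains the ratio $N$ exactly.
In suitable orthonormal bases, HOSVD loses all $N$ terms of the identity tensor, although it suffices to lose one.
A second short argument, with a tensor that has $N+3$ nonzero entries, proves their bounds for HOSVD, sequentially truncated HOSVD, and higher-order orthogonal iteration simultaneously, for all $N\ge3$ and every choice of singular vectors.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A Tucker decomposition compresses a tensor by confining each of its modes to a low-dimensional subspace.
For $\tensor{X}\in\R^{I_1\times\dots\times I_N}$ and a multilinear rank $\mat{r}=(R_1,\dots,R_N)$, the smallest possible reconstruction error is
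\[
  L(\tensor{X},\mat{r})
  =\min_{\tensor{G}\in\R^{R_1\times\dots\times R_N},\ \mat{A}^{(n)}\in\R^{I_n\times R_n}}
  \norm{\tensor{X}-\tensor{G}\times_1\mat{A}^{(1)}\times_2\dots\times_N\mat{A}^{(N)}}_{\frob}^2 .
\]
The \emph{higher-order singular value decomposition} (HOSVD) of \citet{de2000multilinear} picks each subspace by a separate matrix SVD.
This costs at most a factor of $N$; see \citet[Property 10]{de2000multilinear} and \citet[Theorem 10.2]{hackbusch2019tensor}.

\begin{theorem}[HOSVD upper bound]
\label{thm:upper}
Every order-$N$ tensor $\tensor{X}$ and multilinear rank $\mat{r}$ satisfy
\[
  \norm{\tensor{X}-\widehat{\tensor{X}}_{\HOSVD(\mat{r})}}_{\frob}^2\le N\cdot L(\tensor{X},\mat{r}).
\]
\end{theorem}

The main theorem of \citet[Theorem 1.2]{fahrbach2025tight} says that this factor is best possible.
For all $N\ge2$ and $\varepsilon>0$, they find an instance with nonzero error and
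\begin{equation}
\label{eq:target}
  \norm{\tensor{X}-\widehat{\tensor{X}}_{\HOSVD(\mat{r})}}_{\frob}^2\ge\frac{N}{1+\varepsilon}\cdot L(\tensor{X},\mat{r}).
\end{equation}
For $N\ge3$, they extend \eqref{eq:target} to \emph{sequentially truncated HOSVD} (ST-HOSVD) and \emph{higher-order orthogonal iteration} (HOOI).

\subsection{Our Contribution}

We reprove these results with two arguments, neither of which needs an auxiliary lemma.
The first shows that the identity tensor, written in suitable bases, is already a worst case for HOSVD.
Like \citet{fahrbach2025tight}, we take HOSVD to break ties between singular values consistently (see Section~\ref{subsec:hosvd}).

\begin{restatable}[HOSVD lower bound]{theorem}{ExactBound}
\label{thm:exact}
For every $N\ge2$ and every tie-breaking rule, some order-$N$ tensor $\tensor{X}$ and rank $\mat{r}$ satisfy
\[
  \norm{\tensor{X}-\widehat{\tensor{X}}_{\HOSVD(\mat{r})}}_{\frob}^2=N
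  \qquad\text{and}\qquad
  L(\tensor{X},\mat{r})\le1 .
\]
\end{restatable}

\noindent
This is \eqref{eq:target} with $\varepsilon=0$.
The earlier proof weights two components against each other, computes and orders their singular values, and treats $N=2$ and $N\ge3$ as separate cases.
Ours has one component, no weights, and no cases.
Every Gram matrix is the identity, and the output of HOSVD is zero.

The second argument removes the tie-breaking rule for $N\ge3$ and covers the adaptive methods at the same time.

\begin{restatable}[Common lower bound]{theorem}{CommonBound}
\label{thm:common}
For every $N\ge3$ and $\varepsilon>0$, there is an order-$N$ tensor $\tensor{X}\in\R^{4\times\dots\times4}$ with the following property for $\mat{r}=(3,\dots,3)$.
If $\widehat{\tensor{X}}$ is the output of HOSVD, ST-HOSVD, or HOOI, with any choice of singular vectors, then
\[
  \norm{\tensor{X}-\widehat{\tensor{X}}}_{\frob}^2=N
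  \qquad\text{and}\qquad
  L(\tensor{X},\mat{r})\le1+\varepsilon .
\]
\end{restatable}

\noindent
The earlier proof for ST-HOSVD uses three components with $2N+1$ nonzeros and follows the changing singular values through all $N$ steps.
HOOI then takes another induction.
We use two components with $N+3$ nonzeros, and a single comparison of row norms settles every step of all three algorithms.

Theorems~\ref{thm:exact} and~\ref{thm:common} contain Theorems 1.2 and 1.3 and Corollary 1.4 of \citet{fahrbach2025tight}, including the fact that their bounds do not depend on tie-breaking when $N\ge3$.
When $N=2$, every proof must assume something about ties (Remark~\ref{rem:matrices}).

\subsection{Related Work}

The closest work is \citet{fahrbach2025tight}, to whom the tightness of all three guarantees is due.
Section~\ref{sec:adaptive} keeps three of their ideas: sparsity that makes the Gram matrices diagonal, $N$ unit entries that are lost in $N$ different modes, and an isolated entry $\sqrt{1+\varepsilon}$ that should have been dropped instead.
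What we add there is a diagonal that protects all the retained directions at every step.
For HOSVD alone, their $3\times\dots\times3$ tensor has smaller mode sizes than either of ours once $N\ge4$.

ST-HOSVD is due to \citet{vannieuwenhoven2012new}, and HOOI to \citet{de2000best}.
The tensors in Section~\ref{sec:hosvd} are standard objects, with completely orthogonal decompositions in the sense of \citet{kolda2001orthogonal}.
\citet[Section 6.1]{amsel2026open} ask about improving the SVD-based guarantees for general tree tensor networks.
For tensor trains, \citet{colbrook2026numerical} use the freedom at a tied singular value in the algorithm's favor, whereas we use it against the algorithm.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Our notation is that of \citet{kolda2009tensor}.
We write $[N]=\{1,\dots,N\}$, $\mat{e}_i$ for a standard basis vector, $\circ$ for the outer product, and $\otimes$ for the Kronecker product.
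The \emph{mode-$n$ unfolding} $\mat{X}_{(n)}$ is the matrix that holds the entry of $\tensor{X}$ at position $(i_1,\dots,i_N)$ in row $i_n$, in a column indexed by the other $N-1$ coordinates.
Its \emph{Gram matrix} is $\mat{X}_{(n)}\mat{X}_{(n)}^\intercal$.
The \emph{mode-$n$ product} $\tensor{X}\times_n\mat{M}$ is the tensor whose mode-$n$ unfolding is $\mat{M}\mat{X}_{(n)}$.
On an outer product of $N$ vectors, it applies $\mat{M}$ to the $n$-th vector.

\subsection{Tucker Decomposition}

A tensor has a \emph{rank-$\mat{r}$ Tucker decomposition} $\tensor{G}\times_1\mat{A}^{(1)}\times_2\dots\times_N\mat{A}^{(N)}$ exactly when it is a linear combination of outer products whose $n$-th factors come from a list of $R_n$ vectors, the columns of $\mat{A}^{(n)}$.
For $\mat{r}=(R,\dots,R)$, this includes every sum of $R$ outer products.
It also includes every tensor whose nonzero positions use only $R$ index values.

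\subsection{Higher-Order Singular Value Decomposition (HOSVD)}
\label{subsec:hosvd}

HOSVD takes the columns of $\mat{A}^{(n)}$ to be $R_n$ top left singular vectors of $\mat{X}_{(n)}$, that is, orthonormal eigenvectors of its Gram matrix for the $R_n$ largest eigenvalues.
The reconstructed tensor is
\begin{equation}
\label{eq:output}
  \widehat{\tensor{X}}=\tensor{X}\times_1\mat{P}_1\times_2\dots\times_N\mat{P}_N,
  \qquad\text{where }\mat{P}_n=\mat{A}^{(n)}{\mat{A}^{(n)}}^\intercal .
\end{equation}
Repeated eigenvalues can leave a choice of $\mat{P}_n$.
A \emph{tie-breaking rule} is any function that selects the eigenvectors given the Gram matrix, the mode $n$, and the rank $R_n$.
\citet[Fact 3.2 and Lemmas 3.3 and 3.4]{fahrbach2025tight} use the special case in which a diagonal Gram matrix is assigned standard basis vectors, in the same way in each mode.

\section{Lower Bounding the HOSVD Error}
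\label{sec:hosvd}

\subsection{Orthogonal Construction}

\begin{tcolorbox}
\begin{definition}[Orthogonal construction]
\label{def:orthogonal}
Fix $N\ge2$ and a tie-breaking rule, and let $\mat{r}=(N-1,\dots,N-1)$.
For each mode $n$, the rule selects $N-1$ orthonormal eigenvectors of the identity matrix $\mat{I}_N$.
Complete them to an orthonormal basis $\mat{v}^{(n)}_1,\dots,\mat{v}^{(n)}_N$ of $\R^N$, numbered so that the vector \emph{not} selected is $\mat{v}^{(n)}_n$.
Set
\[
  \tensor{X}=\sum_{k=1}^N\mat{v}^{(1)}_k\circ\mat{v}^{(2)}_k\circ\dots\circ\mat{v}^{(N)}_k .
\]
\end{definition}
\end{tcolorbox}

\paragraph{Examples.}
Suppose that in every mode the rule selects all the standard basis vectors except $\mat{e}_j$.
We can take $\mat{v}^{(n)}_k=\mat{e}_{j+n-k}$, with subscripts modulo $N$.
For every $j$ this gives the same \emph{cyclic tensor}, which has ones at the $N$ cyclic shifts of $(1,2,\dots,N)$ and zeros elsewhere.
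For $N=2$, it is the symmetric matrix
\[
  \mat{X}=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
For $N=3$, its nonzero entries are $x_{123}=x_{231}=x_{312}=1$.

\paragraph{Key idea.}
The Gram matrices of $\tensor{X}$ do not depend on the bases.
So we know in advance which direction each mode will discard, and we place a different term in each of these directions.

\subsection{Proof of Theorem~\ref{thm:exact}}

\ExactBound*

\begin{proof}
Take $(\tensor{X},\mat{r})$ from Definition~\ref{def:orthogonal}.
For each $n$ we have $\mat{X}_{(n)}=\sum_k\mat{v}^{(n)}_k\mat{w}_k^\intercal$, where the vectors $\mat{w}_k=\bigotimes_{m\ne n}\mat{v}^{(m)}_k$ are orthonormal, so $\mat{X}_{(n)}\mat{X}_{(n)}^\intercal=\mat{I}_N$.
Hence $\mat{P}_n\mat{v}^{(n)}_n=\mat{0}$, and the $n$-th projection in \eqref{eq:output} annihilates the $n$-th term of $\tensor{X}$.
HOSVD therefore returns zero, and its error is $\norm{\tensor{X}}_{\frob}^2=\operatorname{tr}\mat{I}_N=N$.
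On the other hand, the first $N-1$ terms of $\tensor{X}$ form a rank-$\mat{r}$ Tucker decomposition with error $1$.
\end{proof}

The next two remarks explain the role of ties and are not used in the proofs.

\begin{remark}
\label{rem:matrices}
For $N=2$, some convention on ties is necessary.
If $\mat{A}^{(1)}$ and $\mat{A}^{(2)}$ may be the leading left and right singular vectors from one SVD of $\mat{X}$, then \eqref{eq:output} is the truncated SVD of rank $\min(R_1,R_2)$.
This is optimal by the Eckart--Young theorem.
\end{remark}

\begin{remark}
\label{rem:perturbation}
For $N\ge3$, an arbitrarily small perturbation forces the bad choice.
Add $\delta>0$ to the cyclic tensor at the positions $(i,\dots,i)$ with $2\le i\le N$.
Two nonzero positions agree in at most one coordinate, so they never share a column of an unfolding, and every Gram matrix is $\operatorname{diag}(1,1+\delta^2,\dots,1+\delta^2)$.
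HOSVD must now discard $\mat{e}_1$ in every mode.
It loses all $N$ shifts and has error $N$, while keeping only $N-1$ shifts has error $1+(N-1)\delta^2$.
Taking $\delta^2=\varepsilon/(N-1)$ gives \eqref{eq:target} for every choice of singular vectors.
\end{remark}

\section{Extension to Adaptive Methods}
\label{sec:adaptive}

An adaptive method can notice that a term has been lost in one mode and stop reserving room for it in the others.
We prevent this with a diagonal as in Remark~\ref{rem:perturbation}, now heavy enough to decide every step by itself.

\subsection{Diagonal Construction}

\begin{tcolorbox}
\begin{definition}[Diagonal construction]
\label{def:diagonal}
Fix $N\ge3$ and $\varepsilon>0$, and let $\mat{r}=(3,\dots,3)$.
Let $\tensor{X}=\tensor{Y}+\tensor{Z}\in\R^{4\times\dots\times4}$, where
\begin{itemize}
  \item $\tensor{Y}$ equals $\sqrt{1+\varepsilon}$ at the three diagonal positions $(2,\dots,2)$, $(3,\dots,3)$, and $(4,\dots,4)$;
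  \item $\tensor{Z}$ equals $1$ at the $N$ cyclic shifts of $(1,2,3,\dots,3)$, in which $3$ occurs $N-2$ times;
\end{itemize}
and all other entries are zero.
\end{definition}
\end{tcolorbox}

\paragraph{Example.}
For $N=3$, the nonzero entries are $x_{222}=x_{333}=x_{444}=\sqrt{1+\varepsilon}$ and $x_{123}=x_{231}=x_{312}=1$.

\subsection{ST-HOSVD and HOOI}

All three algorithms perform a sequence of \emph{updates} and then output \eqref{eq:output}.
An update is specified by a mode $n$ and a set $S$ of other modes whose factor matrices have already been computed.
It forms a tensor $\tensor{B}$ by multiplying $\tensor{X}$ by ${\mat{A}^{(m)}}^\intercal$ in each mode $m\in S$, and sets $\mat{A}^{(n)}$ to $R_n$ top left singular vectors of $\mat{B}_{(n)}$.
\begin{itemize}
  \item HOSVD updates each mode once, with $S=\varnothing$.
  \item ST-HOSVD updates each mode once, in any order, with $S$ the set of modes updated earlier.
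  \item HOOI starts from HOSVD (or ST-HOSVD) and makes any number of further updates with $S=[N]\setminus\{n\}$.
\end{itemize}
In the analysis we may form $\tensor{B}$ with $\mat{P}_m$ in place of ${\mat{A}^{(m)}}^\intercal$.
Indeed, this replaces $\mat{B}_{(n)}$ by $\mat{B}_{(n)}\mat{K}^\intercal$, where $\mat{K}$ is a Kronecker product of factor matrices and identities.
Since $\mat{K}^\intercal\mat{K}=\mat{I}$, the Gram matrix is unchanged.

\subsection{Proof of Theorem~\ref{thm:common}}

\CommonBound*

\begin{proof}
Take $\tensor{X}$ from Definition~\ref{def:diagonal}.
Any two of its nonzero positions differ in at least two coordinates: two diagonal positions differ everywhere, two shifts differ wherever either one holds its $1$, and a shift contains three distinct values while a diagonal position contains one.
Thus no column of an unfolding has two nonzero entries.

We show by induction that every update produces $\mat{P}_n=\operatorname{diag}(0,1,1,1)$.
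If all earlier updates did so, then $\tensor{B}$ is $\tensor{X}$ with some entries of $\tensor{Z}$ (possibly none) erased.
The rows of $\mat{B}_{(n)}$ have disjoint supports, so its Gram matrix is the diagonal matrix of squared row norms.
Row $1$ has squared norm at most $1$, since only one shift has its $1$ in coordinate $n$.
Each other row contains an entry of $\tensor{Y}$, and so has squared norm at least $1+\varepsilon$.
Hence the top three singular vectors span the same space as $\mat{e}_2,\mat{e}_3,\mat{e}_4$, as claimed.

Every shift contains a $1$, so \eqref{eq:output} gives $\widehat{\tensor{X}}=\tensor{Y}$, with error $\norm{\tensor{Z}}_{\frob}^2=N$.
Erasing only the entry at $(4,\dots,4)$ leaves a tensor supported on $\{1,2,3\}^N$, so $L(\tensor{X},\mat{r})\le1+\varepsilon$.
\end{proof}

\begin{remark}
The tensor can be made symmetric, like those of \citet{fahrbach2025tight}.
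Let $\tensor{Z}$ equal $1/\sqrt{N-1}$ at all $N(N-1)$ rearrangements of $(1,2,3,\dots,3)$.
Distinct rearrangements differ in at least two coordinates, row $1$ of each unfolding has squared norm $1$, and $\norm{\tensor{Z}}_{\frob}^2=N$.
The same proof therefore applies.
\end{remark}

\section{Conclusion}

The factor $N$ in the HOSVD guarantee arises because $N$ modes can each discard a different one of $N$ equal orthogonal terms.
Three diagonal entries are enough to force ST-HOSVD and HOOI into the same loss, with no assumption on ties.

We end with a question about the size of the examples.
Our tensor for the adaptive methods has mode size $4$, as does that of \citet{fahrbach2025tight}, while their tensor for HOSVD has mode size $3$.
What are the worst-case ratios of ST-HOSVD and HOOI on $3\times\dots\times3$ tensors?

\end{document}
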